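# Rigidity of convex game reformulations of optimistic bilevel problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how much of an optimistic bilevel problem can be captured by a convex generalized Nash game. The lower level is convex, and its compact feasible set does not depend on the leader. We first consider games and decoding maps that are continuous, also in the linear term of the leader's objective, but otherwise arbitrary. For a fully convex lower level, we prove that if such a game returns only stationary points of the value function relaxation, for every linear term, then it returns all of them. For the problem without relaxation, under smoothness and linear independence assumptions, we construct a convex game that returns exactly the C-stationary points, and we prove the same rigidity, also for limits of games. In this setting no game can guarantee M-stationarity once strict complementarity fails at a single feasible point. Finally, we allow discontinuous decoding, but let the data be read only near finitely many points. On an explicit family of fully convex instances, one point suffices for C-stationarity, whereas approaching an M-stationary point requires a number of points that is exponential in the leader's dimension.

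**Keywords** Bilevel programming · Generalized Nash equilibrium problems (GNEP) · C-stationarity · Fixed point index · Lower bounds

## 1 Introduction

Bilevel programs are nonconvex even when the leader and the follower have convex data [6]. Convex Nash games, by contrast, always have equilibria under standard continuity and compactness conditions, and each player only solves a convex program. It is therefore natural to try to replace the hierarchy by a simultaneous game.

Lampariello and Sagratella proposed two such replacements. The equilibria of the game in [15] are global solutions of the bilevel problem, but that game can be nonconvex and may have no equilibrium. The game in [16] is convex when the lower level objective is fully (that is, jointly) convex. However, it addresses an $\varepsilon$-relaxation, and it returns every stationary point of that relaxation. As $\varepsilon\downarrow0$, the guarantee obtained for these points is a Fritz John condition that all feasible points satisfy. Appendix C of [16] places the global solutions of the relaxation between the equilibrium sets of the two games. This leaves two questions. Can a convex game treat the problem without relaxation? Can a better convex game, perhaps with many more players, discard the unwanted stationary points?

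Experience with Mathematical Programs with Complementarity Constraints (MPCC) suggests that there is a barrier. The regularization of Scholtes has C-stationary limits [19]. Several relaxations designed to reach the stronger M-stationarity lose that property when they are solved inexactly [12]. Recently, Bai, Zeng and Zhang [1] proved C-stationarity for the limits of a gap function reformulation of bilevel problems, and gave an example in which M-stationarity fails. Each of these results concerns particular methods. Our results concern all convex games of the types defined below.

In Sect. 2 we let the linear term of the leader's objective vary. We admit any convex game that depends continuously on this term, any continuous map that decodes its equilibria, and any limit of such constructions. No restriction is placed on size or computability.

In Sect. 3, under the assumptions of [16] alone, we prove that a construction of this kind that always returns stationary points of the relaxation must return all of them (Theorem 3.1). In this sense the game of [16] cannot be sharpened, even by one point of one instance.

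In Sect. 4 we remove the relaxation. We assume twice continuously differentiable constraints and lower level objective, and linear independence constraint qualifications for the lower level and for the MPCC. We give a two-player convex game that returns exactly the C-stationary points (Theorem 4.1), and we show that no proper subset of them can be obtained (Theorem 4.2). Appendix A deduces that, in the fully convex case, the C-stationary points are exactly the limits of the equilibria of [16] as $\varepsilon$ and a perturbation of the linear term vanish.

Section 5 drops continuity with respect to the data and allows a discontinuous decoder. In exchange, the data may be read only near finitely many points. Theorem 5.1 shows that exponentially many points are then needed to approach an M-stationary point. It does not rely on any complexity hypothesis.

Several ingredients come from elsewhere. The topological study of fixed points that depend on a parameter goes back to Browder [3], and the use of an equilibrium manifold in game theory to Kohlberg and Mertens [13]. C-stationarity is known to be the notion that governs the Morse theory of MPCCs [11, 17]. In smooth optimization, the complexity results in [8, 14] indicate a related divide between first and second order stationarity. The algebraic part of Sect. 5 adapts the Nullstellensatz method for separating search problems [2, 4] and its connection with pebbling [5, 7]. To our knowledge, the rigidity theorems and the lower bound for games are new.

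As for notation, we write $z=(x,y)\in\mathbb R^{n_0}\times\mathbb R^{n_1}$ and $n=n_0+n_1$. The symbols $\nabla_1$ and $\nabla_2$ denote gradients in $x$ and $y$, and $\nabla^2_{12}f$ is the $n_0\times n_1$ matrix of mixed derivatives. For a vector function $g$, the columns of $\nabla g$ are the gradients of its components. Norms are Euclidean, and $N_C$ is the normal cone to a convex set $C$.

## 2 Convex game models for a family of bilevel problems

For $a\in\mathbb R^n$, consider the Standard optimistic Bilevel Problem

$$
\underset{x,y}{\text{minimize}}\ \ F_a(x,y)\triangleq F(x,y)+a^Tz\qquad\text{s.t.}\quad x\in X,\ \ y\in S(x), \tag{SBP}
$$

where $S(x)=\arg\min_{w\in U}f(x,w)$. Let $W$ be its feasible set and let $Z=X\times U$. Throughout the paper:

- $X$ and $U$ are nonempty, compact and convex;
- $F$ and $f$ are continuously differentiable on $\mathbb R^n$, and $F$ is convex on $Z$;
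- $f(x,\bullet)$ is convex on $U$ for every $x\in X$.

Following [16], the lower level is *fully convex* if $f$ is convex on $O\times U$ for some open convex set $O\supseteq X$.

**Definition 1** (*Convex game*) A convex game has finitely many players. Player $p$ chooses $u_p$ in a nonempty compact convex subset $V_p$ of a Euclidean space, and solves

$$
\underset{u_p}{\text{minimize}}\ \ \theta_p(u_p,u_{-p})\qquad\text{s.t.}\quad u_p\in K_p(u_{-p})\subseteq V_p .
$$

The cost $\theta_p$ is continuous on $V=\prod_pV_p$ and convex in $u_p$. The set-valued mapping $K_p$ is continuous, with nonempty closed convex values. An equilibrium is a point $u$ at which every $u_p$ solves the problem of player $p$.

**Definition 2** (*Model and attainable set*) A *model* consists of convex games $\Gamma_a$, $a\in\mathbb R^n$, on a common set $V$, together with a *decoder* $\pi:\mathbb R^n\times V\to Z$. The costs, the feasible set mappings and the decoder are jointly continuous in $(a,u)$. The *outcome set* of the model is

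$$
\{(\pi(a,u),a)\mid a\in\mathbb R^n,\ u\text{ is an equilibrium of }\Gamma_a\}.
$$

A set $E\subseteq Z\times\mathbb R^n$ is *attainable* if there are outcome sets $E_1,E_2,\dots$ such that $E$ is the set of all cluster points of sequences $(z^k,a^k)\in E_k$.

Attainable sets are closed. Every outcome set is closed, hence attainable. A model may depend on $F,f,X,U$ in any manner.

**Example 1** Let $T$ be continuous on a compact convex set $V$. The variational inequality $0\in T(u)+N_V(u)$ is a two-player convex game: one player minimizes $T(u')^Tu$ over $u\in V$, and the other minimizes $\|u'-u\|^2$ over $u'\in V$.

In particular, let $P_k$ be any continuously differentiable penalty function, which may involve additional variables ranging over a compact convex set. The stationary points of $F_a+P_k$ over $Z$ and that set give an outcome set. Their cluster points, as $k\to\infty$ and $a^k\to a$, form an attainable set. Replacing $a$ by $a^k$ corresponds to solving the penalized problems with a vanishing residual. □

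The rigidity theorems use only the following property: the instance can be chosen in reaction to the outcome.

**Proposition 1** *Let $E$ be attainable, and let $h:Z\times\mathbb R^n\to\mathbb R^n$ be bounded and continuous. Then some $(z,a)\in E$ satisfies $a=h(z,a)$.*

*Proof* Let $\mathbb B$ be a closed ball containing the range of $h$. For a given model, let $R_a(u)$ be the product of the players' best response sets. By Berge's theorem, the mapping

$$
(u,a)\ \mapsto\ R_a(u)\times\{h(\pi(a,u),a)\}
$$

from $V\times\mathbb B$ to itself has a closed graph and nonempty convex values. Kakutani's theorem gives a pair in the outcome set with $a=h(z,a)$. For a sequence of models, these pairs lie in the compact set $Z\times\mathbb B$, and any cluster point has the required property. □

## 3 Rigidity for the relaxed problem

In this section the lower level is fully convex and $\varepsilon>0$. Put

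$$
\varphi(x)=\min_{w\in U}f(x,w),\qquad e(z)=f(x,y)-\varphi(x),\qquad W_\varepsilon=\{z\in Z\mid e(z)\le\varepsilon\}.
$$

By [16, Proposition 1], $\varphi$ is convex and continuously differentiable on $O$, and

$$
\nabla\varphi(x)=\nabla_1f(x,w)\quad\text{for every }w\in S(x). \tag{1}
$$

The relaxed problem is to minimize $F_a$ on $W_\varepsilon$. For $z\in W_\varepsilon$ let

$$
N_\varepsilon(z)=\{\rho\nabla e(z)\mid\rho\ge0,\ \rho(e(z)-\varepsilon)=0\}+N_Z(z).
$$

The set of stationary pairs is

$$
\Sigma_\varepsilon=\{(z,a)\mid z\in W_\varepsilon,\ -\nabla F_a(z)\in N_\varepsilon(z)\}.
$$

Local solutions are stationary, since the Mangasarian–Fromovitz condition holds on $W_\varepsilon$ [16, Sect. 2].

In the game of [16], the first player minimizes $F_a(x,y)$ over $Z$ subject to

$$
f(x,y)\le f(x',w)+\nabla_1f(x',w)^T(x-x')+\varepsilon,
$$

and the second minimizes $f(x,w)+\frac12\|x'-x\|^2$ over $(x',w)\in Z$. By [16, Remark 1 and Theorem 3.1], this game, decoded by $(x,y)$, is a model with outcome set $\Sigma_\varepsilon$.

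**Theorem 3.1** *Let the lower level be fully convex and let $\varepsilon>0$. The only attainable subset of $\Sigma_\varepsilon$ is $\Sigma_\varepsilon$ itself.*

*Proof* Let $D(x',x)=\varphi(x')-\varphi(x)-\nabla\varphi(x)^T(x'-x)\ge0$. Take $v=(v_x,v_y)\in N_\varepsilon(z)$, with multiplier $\rho$. The joint convexity of $f$ gives

$$
v^T(z'-z)\le\rho\,[\,e(z')-\varepsilon+D(x',x)\,]\qquad\text{for all }z'\in Z. \tag{2}
$$

Choosing $z'=(x,w)$ with $w\in S(x)$, we get

$$
\rho\le\|v_y\|\operatorname{diam}(U)/\varepsilon. \tag{3}
$$

Note that this bound does not involve $v_x$.

Let $E\subseteq\Sigma_\varepsilon$ be attainable, and fix $(\bar z,\bar a)\in\Sigma_\varepsilon$. Put $\bar v=-\nabla F_{\bar a}(\bar z)$ and

$$
\Lambda=\frac{(\|\bar v_y\|+\operatorname{diam}U)\operatorname{diam}U}{\varepsilon},\qquad
v(z)=\bar v-(z-\bar z)-\Lambda\begin{pmatrix}\nabla\varphi(x)-\nabla\varphi(\bar x)\\0\end{pmatrix}.
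$$

Apply Proposition 1 to $h(z,a)=-v(z)-\nabla F(z)$. We obtain $(z,a)\in E$ with $v(z)=-\nabla F_a(z)\in N_\varepsilon(z)$. By (3), the multipliers of $v(z)$ and of $\bar v$ are at most $\Lambda$. Write (2) at $z$ with $z'=\bar z$, and at $\bar z$ with $z'=z$. Adding the two inequalities,

$$
(v(z)-\bar v)^T(\bar z-z)\le\Lambda\,[D(\bar x,x)+D(x,\bar x)]=\Lambda\,(\nabla\varphi(x)-\nabla\varphi(\bar x))^T(x-\bar x).
$$

By the definition of $v(z)$, the left-hand side exceeds the right-hand side by $\|z-\bar z\|^2$. Hence $z=\bar z$ and $a=-\bar v-\nabla F(\bar z)=\bar a$. Thus $(\bar z,\bar a)\in E$. □

## 4 The problem without relaxation

Full convexity is not needed in this section. Suppose that

$$
X=\{x\mid G(x)\le0\},\qquad U=\{y\mid g(y)\le0\},
$$

where $G$ and $g=(g_1,\dots,g_m)$ have finitely many convex components. Let $L(x,y,\lambda)=\nabla_2f(x,y)+\nabla g(y)\lambda$. The feasible set of the MPCC reformulation is

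$$
\mathcal K=\{(x,y,\lambda)\mid(x,y)\in Z,\ L(x,y,\lambda)=0,\ \lambda\ge0,\ \lambda^Tg(y)=0\}.
$$

At a point of $\mathcal K$, let $I$ and $J$ be the active index sets of $g$ and $G$. Let $I_+=\{i\mid\lambda_i>0\}$ and $I_0=I\setminus I_+$. We write

$$
B=\nabla^2_{12}f(x,y),\qquad H=\nabla^2_{22}f(x,y)+\sum_i\lambda_i\nabla^2g_i(y).
$$

A triple $(d,\eta,\xi)$ with $d\in\mathbb R^{n_1}$ is *admissible* if $\eta_i=0$ for $i\notin I$ and $\xi_j=0$ for $j\notin J$. We always set $\nu=\nabla g(y)^Td$.

**Assumption A**

- (A1) $f$, $g$ and $G$ are twice continuously differentiable.
- (A2) The gradients of the active components of $g$ are linearly independent at every point of $U$.
- (A3) At every point of $\mathcal K$, zero is the only admissible triple for which

$$
r(d,\eta,\xi)\triangleq\|Bd+\nabla G(x)\xi\|+\|Hd+\nabla g(y)\eta\|+\|\nu_{I_+}\|=0.
$$

Condition (A3) is the usual linear independence constraint qualification for the MPCC. It implies that the active gradients of $G$ are independent, so both $N_X$ and $N_U$ are generated by active gradients. By (A2), $U$ has nonempty interior, and so $H\succeq0$ on $\mathcal K$. Moreover, the lower level multiplier is unique and bounded. Therefore $\mathcal K$ is compact and homeomorphic to $W$.

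**Remark 1** For $C^\infty$ data, (A2) and (A3) hold after almost every perturbation that adds constants to $g$ and $G$ and a term $c^Ty$ to $f$. This is Sard's theorem, applied to the finitely many maps $g_I$ and $(x,y,\lambda_{I_+})\mapsto(L,g_I,G_J)$; compare [20]. Assumption A allows a multivalued $S$, as in $f=xy$ with $X=U=[-1,1]$. In the fully convex case it forces $S$ to be single-valued (see Appendix A). Theorem 3.1 has no such restriction.

**Definition 3** (*C- and M-stationarity*) A point $z\in W$, with lower level multiplier $\lambda$, is *C-stationary* for $F_a$ if some admissible triple with $\xi\ge0$ satisfies

$$
\nabla_1F_a(z)+Bd+\nabla G(x)\xi=0,\qquad\nabla_2F_a(z)+Hd+\nabla g(y)\eta=0, \tag{4}
$$

$$
\nu_i=0\ \ (i\in I_+),\qquad\eta_i\nu_i\ge0\ \ (i\in I_0). \tag{5}
$$

It is *M-stationary* if, in addition, $\eta_i$ and $\nu_i$ are not both negative for any $i\in I_0$. The corresponding sets of pairs $(z,a)$ are denoted by $\Sigma^C$ and $\Sigma^M$.

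A local solution of (SBP) gives a local solution of the MPCC. Under Assumption A it therefore satisfies (4) and (5) with $\eta_i,\nu_i\ge0$ on $I_0$ [18], and in particular it is M-stationary.

**Proposition 2** *Under Assumption A there is a constant $C$ such that, at every point of $\mathcal K$, all admissible triples satisfy*

$$
\|(d,\eta,\xi)\|\le C\,r(d,\eta,\xi). \tag{6}
$$

*Proof* Otherwise there are points of $\mathcal K$ and admissible unit triples with $r\to0$. Pass to a convergent subsequence. Constraints that are inactive at the limit are eventually inactive, and multipliers that are positive at the limit are eventually positive. The limit triple is thus admissible and has $r=0$, contradicting (A3). □

We now construct the game. Choose $\Lambda$ larger than every $\lambda_i$ on $\mathcal K$. Set $\gamma=\max_Z\|\nabla F\|+\|a\|$, and let $\mathbb B_a$ be the closed ball of radius $4C\gamma+1$ centered at the origin. Consider the variational inequality with the following blocks:

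$$
\begin{array}{ll}
x\in X: & T_x=\nabla_1F_a(z)+Bd,\\
y\in U: & T_y=\nabla_2f(z),\\
\lambda\in[0,\Lambda]^m: & T_\lambda=\nabla g(y)^TL(x,y,\lambda)-g(y),\\
t\in[0,1]^m: & T_t=-\lambda-g(y),\\
(d,\eta)\in\mathbb B_a: & T_d=\nabla_2F_a(z)+Hd+\nabla g(y)\eta,\quad T_{\eta_i}=(1-t_i)\eta_i-t_i\nu_i .
\end{array}\tag{7}
$$

After dividing $(d,\eta)$ by the radius of $\mathbb B_a$, the feasible set no longer depends on $a$. By Example 1, problem (7) with the decoder $(x,y)$ is a two-player model.

**Theorem 4.1** *Under Assumption A, the outcome set of (7) is $\Sigma^C$.*

*Proof* Consider a solution of (7). The second block gives $y\in S(x)$. The third says that $\lambda$ minimizes the convex function $\frac12\|L\|^2-\lambda^Tg(y)$ on $[0,\Lambda]^m$. This function is nonnegative and vanishes exactly at the lower level multiplier, so $(x,y,\lambda)\in\mathcal K$. The fourth block gives $t_i=1$ on $I_+$ and $t_i=0$ outside $I$. The first block gives $\xi\ge0$, supported on $J$, that satisfies the first equation in (4).

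The last block gives $\mu\ge0$, which is zero unless $(d,\eta)$ is on the boundary of $\mathbb B_a$, such that

$$
\nabla_2F_a(z)+Hd+\nabla g(y)\eta+\mu d=0,\qquad(1-t_i+\mu)\eta_i=t_i\nu_i. \tag{8}
$$

If $t_i=0$, then $\eta_i=0$. Hence the triple is admissible. Moreover, $\eta_i\nu_i\ge\mu\eta_i^2$ for all $i$, and $\nu_i=\mu\eta_i$ on $I_+$. Multiplying the first equation in (8) by $d$ and using $H\succeq0$, we get $\mu\|(d,\eta)\|^2\le\gamma\|d\|$. Thus $\mu\|(d,\eta)\|\le\gamma$.

It follows that $r(d,\eta,\xi)\le\gamma+2\gamma+\gamma$. By (6), $(d,\eta)$ is in the interior of $\mathbb B_a$. So $\mu=0$, and (4) and (5) hold.

Conversely, let $(z,a)\in\Sigma^C$. By (4) and (6), $\|(d,\eta)\|\le2C\gamma$. Set $t_i=1$ on $I_+$ and $t_i=0$ outside $I$. On $I_0$, set $t_i=\eta_i/(\eta_i+\nu_i)\in[0,1]$, with $0/0=0$. These values solve (7). □

The proof of Theorem 3.1 used the bound (3), which is lost at $\varepsilon=0$. We use the shape of $\Sigma^C$ instead. Let $\widetilde\Sigma$ be the set of all $(x,y,\lambda,d,\eta,\xi)$ such that $(x,y,\lambda)\in\mathcal K$, the triple is admissible, $\xi\ge0$, and (5) holds. Solving (4) for $a$ defines a continuous map $\alpha$ on the Euclidean space that contains $\widetilde\Sigma$.

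**Proposition 3** *Under Assumption A, the following claims hold:*

(i) *$\widetilde\Sigma$ is a connected topological manifold of dimension $n$, without boundary;*

(ii) *every point of $\widetilde\Sigma$ has an open neighborhood in which $\widetilde\Sigma$ is contained in finitely many relatively closed $C^1$ submanifolds of dimension $n$;*

(iii) *$\alpha$ is proper on $\widetilde\Sigma$, and $(z,\alpha)$ is a homeomorphism from $\widetilde\Sigma$ onto $\Sigma^C$.*

*Proof* Define

$$
\mathcal C=\{(p,q,\nu,\eta)\in\mathbb R^4\mid p,q\ge0,\ pq=p\nu=q\eta=0,\ \nu\eta\ge0\},\qquad
\mathcal D=\{(p,q)\in\mathbb R^2_+\mid pq=0\}.
$$

Then $\widetilde\Sigma$ is the closed set given by

$$
L=0,\qquad(\lambda_i,-g_i,\nu_i,\eta_i)\in\mathcal C\ \text{ for all }i,\qquad(-G_j,\xi_j)\in\mathcal D\ \text{ for all }j.
$$

The set $\mathcal D$ is homeomorphic to a line. The set $\mathcal C$ is the union of the six quadrants spanned by consecutive half-axes in the cyclic list

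$$
-\eta,\quad+p,\quad+\eta,\quad+\nu,\quad+q,\quad-\nu .
$$

Consecutive quadrants share a half-axis, and the other pairs meet only at the origin. Mapping the quadrants to six consecutive sectors shows that $\mathcal C$ is homeomorphic to a plane.

Fix a point of $\widetilde\Sigma$ and its index sets. Nearby, on $\widetilde\Sigma$, we have $\lambda_i=\eta_i=0$ for $i\notin I$ and $\xi_j=0$ for $j\notin J$. This leaves $n+n_1+2|I|+|J|$ variables. In these variables consider the $C^1$ map

$$
\Psi=\big(L,\,g_I,\,\lambda_{I_0},\,G_J\ ;\ \nu_I,\,\eta_{I_0},\,\xi_J\big).
$$

The first group depends only on $(x,y,\lambda_I)$, and its derivative is onto by (A3). The derivative of the second group with respect to $(d,\eta_I,\xi_J)$ is onto by (A2). Hence $\Psi$ is a submersion near the point.

Up to signs and the order of coordinates, $\widetilde\Sigma$ is locally the preimage under $\Psi$ of

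$$
\{0\}^{n_1+2|I_+|}\times\mathcal C^{I_0}\times\mathcal D^{J}.
$$

This set is a topological manifold of codimension $n_1+2|I|+|J|$, and it lies in finitely many linear subspaces of that codimension. A submersion is a projection in suitable $C^1$ coordinates. This proves (ii) and the manifold claim in (i).

Scaling $(d,\eta,\xi)$ to zero joins each point of $\widetilde\Sigma$ to $\mathcal K\times\{0\}$, which is homeomorphic to $W$. The set $W$ is connected. Indeed, if it split into two disjoint nonempty compact sets, each convex fiber $\{x\}\times S(x)$ would lie in one of them, and their projections would disconnect $X$. This proves (i).

Finally, (4) and (6) show that $\alpha$ is proper. They also show that $(z,a)$ determines the triple, because the difference of two triples has $r=0$. Thus $(z,\alpha)$ is a proper continuous bijection onto $\Sigma^C$, which proves (iii). □

**Theorem 4.2** *Under Assumption A, the only attainable subset of $\Sigma^C$ is $\Sigma^C$ itself.*

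*Proof* Identify $\Sigma^C$ with $\widetilde\Sigma$, and suppose that an attainable set $E$ is a proper subset of it. Then $\widetilde\Sigma\setminus E$ is nonempty and relatively open.

Choose a smooth map $\beta$ on the ambient space with $\|\beta-\alpha\|\le1$. Cover $\widetilde\Sigma$ by countably many neighborhoods as in Proposition 3(ii). By Sard's theorem, after subtracting from $\beta$ a constant of norm at most one, zero is a regular value of its restriction to each of the associated submanifolds. The zeros of $\beta$ on $\widetilde\Sigma$ are then isolated. They form a closed subset of the compact set where $\|\alpha\|\le2$, so there are finitely many.

There is a homeomorphism $\vartheta$ of $\widetilde\Sigma$, equal to the identity outside a compact set, that moves all these zeros into $\widetilde\Sigma\setminus E$. To see this, note that the orbits of compactly supported homeomorphisms of a manifold are open, so a connected manifold is a single orbit. Since $n\ge2$, deleting finitely many points leaves $\widetilde\Sigma$ connected. The zeros can therefore be moved one at a time, while the others stay fixed.

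The map $\beta\circ\vartheta^{-1}$ has no zero on $E$. The map $h=\alpha-\beta\circ\vartheta^{-1}$ is continuous, and it is bounded because its norm is at most two outside a compact set. By Tietze's theorem, $h|_E$ has a bounded continuous extension to $Z\times\mathbb R^n$. Proposition 1 gives a point of $E$ at which $a=h(z,a)$, that is, $\beta\circ\vartheta^{-1}=0$. This is a contradiction. □

**Corollary 1** *The following claims hold.*

(i) *Under Assumption A, $\Sigma^M$ contains an attainable set if and only if $I_0=\emptyset$ at every point of $\mathcal K$. If this condition fails, every attainable set contains a pair $(z,a)$ such that $z$ is not a local solution of (SBP).*

(ii) *Let $F$ be affine. Under Assumption A, some attainable set consists only of global solutions of (SBP) if and only if $W$ is convex. For a fully convex lower level, the same holds for the relaxed problem and $W_\varepsilon$, without Assumption A.*

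*Proof* (i) If $I_0$ is always empty, then $\Sigma^M=\Sigma^C$, and Theorem 4.1 applies. Otherwise take a point with some $i\in I_0$. By (A2) there is $d$ with $\nu_i=-1$ and $\nu_j=0$ for $j\in I\setminus\{i\}$. Let $\eta_i=-1$, let $\xi$ and the other components of $\eta$ be zero, and define $a$ by (4). Since the triple is unique, $(z,a)\in\Sigma^C\setminus\Sigma^M$. Theorem 4.2 gives the claim.

(ii) If $W$ is convex, one player can minimize $F_a$ on $W$. Conversely, suppose that an attainable set consists of global solutions. By Theorem 4.2, every C-stationary point of every linear objective is a global solution. Let $p\notin W$, and let $z$ be a point of $W$ nearest to $p$. It is C-stationary for $\frac12\|\bullet-p\|^2$, hence for the linear objective with gradient $z-p$. So the half-space $\{z'\mid(z-p)^T(z'-z)\ge0\}$ contains $W$ and excludes $p$. Thus $W$ is an intersection of half-spaces. For $W_\varepsilon$, use Theorem 3.1 in the same way. □

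By Example 1, these conclusions cover every smooth penalty method over a compact convex set. Under Assumption A, if its limits are C-stationary for all $a$, then every C-stationary point is a limit of its approximate stationary points.

**Example 2** Let $X=[-1,1]$, $U=[0,2]$, $f=\frac12(y-x)^2$ and $F=x-2y$. The lower level is fully convex, and Assumption A holds. We have $S(x)=\{\max(x,0)\}$, so $F=-|x|$ on $W$. The origin is C-stationary for $a=0$, with $d=1$ and $\eta=\nu=-1$ for the constraint $-y\le0$. Every model with only C-stationary outcomes must therefore return the origin, which is the leader's worst feasible point.

The example also shows that the hypothesis is needed for every $a$. Minimizing $F_a$ over the convex hull of $W$ is a model that returns the global solution for almost all $a$. For $a=0$, however, it returns a whole segment, whose relative interior is infeasible. □

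## 5 A lower bound for arbitrary decoders

The last model in Example 2 can be repaired by a discontinuous decoder that selects an optimal vertex. Discontinuous steps also appear in algorithms that reach M-stationarity, such as [10]. However, forming a convex hull uses global knowledge of the data, whereas the game of [16] evaluates the data only at $(x,y)$, $(x,w)$ and $(x',w)$. We now study games of the latter kind, and we fix $a=0$.

**Definition 4** (*Local scheme*) Consider a family of instances $\omega$ with common sets $X$ and $U$. A *local scheme with $N$ probes* consists of convex games $\Gamma_\omega$ on a common set $V$, together with $N$ points of $\mathbb R^n$ for each $u\in V$, called the probes of $u$. Whenever the functions $F$ and $f$ of two instances agree near the probes of $u$, the costs and the graphs of the feasible set mappings of their games must agree near $u$.

A *decoder with $N'$ queries* is any deterministic procedure that receives an equilibrium $u$ and the germs of $F$ and $f$ at its probes. It reads their germs at no more than $N'$ further points, chosen adaptively, and returns a point $(\hat x,\hat y)$.

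The number of players and the dimension of $V$ are unrestricted. The scheme may be designed specifically for the family.

**Proposition 4** *For a local scheme on a finite family, there are finitely many points $u^l\in V$ and integer-valued functions $m_l$ on the family such that:*

(i) *$\sum_lm_l(\omega)=1$ for every $\omega$;*

(ii) *$m_l(\omega)=m_l(\omega')$ if $\omega$ and $\omega'$ agree near the probes of $u^l$;*

(iii) *$m_l(\omega)\ne0$ only if $u^l$ is an equilibrium of $\Gamma_\omega$.*

*Proof* Let the $p$th block of $R_\omega(u)$ be the minimizer of $\theta_p(\bullet,u_{-p})+\|\bullet-u_p\|^2$ on $K_p(u_{-p})$ in the game $\Gamma_\omega$. The map $R_\omega:V\to V$ is continuous, and its fixed points are the equilibria. On the Euclidean space containing $V$, put $\Phi_\omega(u)=u-R_\omega(\operatorname{proj}_Vu)$.

Let $\bar u$ be an equilibrium of $\Gamma_\omega$, and let $\omega'$ agree with $\omega$ near the probes of $\bar u$. For $u$ near $\bar u$, the point $R_\omega(u)$ is also near $\bar u$. Each of its blocks is then a local minimizer of the corresponding problem for $\omega'$, and by convexity a global one. Hence $\Phi_\omega=\Phi_{\omega'}$ near $\bar u$. In particular, $\bar u$ is an equilibrium of $\Gamma_{\omega'}$.

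Since the family is finite, each $\bar u\in V$ is the center of a closed ball with two properties. First, $\Phi_\omega$ has no zero in the ball unless $\bar u$ is an equilibrium of $\Gamma_\omega$. Second, if $\bar u$ is such an equilibrium, then $\Phi_\omega=\Phi_{\omega'}$ on the ball for every $\omega'$ that agrees with $\omega$ near the probes of $\bar u$. Cover $V$ by finitely many concentric open balls $B_l$ of half the radius, with centers $u^l$. Let $A_l=B_l\setminus\bigcup_{k<l}B_k$.

Convolve all maps $\Phi_\omega$ with the same symmetric mollifier, and subtract a common regular value. Call the resulting maps $\widetilde\Phi_\omega$. If the support of the mollifier and the regular value are small enough, then:

- every zero of $\widetilde\Phi_\omega$ lies in $\bigcup_lB_l$;
- $\widetilde\Phi_\omega$ has no zero in $B_l$ unless $u^l$ is an equilibrium of $\Gamma_\omega$;
- the equalities above persist on $B_l$.

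Let $m_l(\omega)$ be the sum of the signs of the Jacobian determinants of $\widetilde\Phi_\omega$ at its zeros in $A_l$. Claims (ii) and (iii) follow. Claim (i) holds because $\widetilde\Phi_\omega$ differs from the identity by a bounded map, so its Brouwer degree is one. □

**Theorem 5.1** *For all integers $r\ge1$ and $q\ge2$, there is a finite family of fully convex instances with $C^\infty$ data that satisfy Assumption A and have the following properties. They share a convex quadratic $F$, the set $U=[0,1]^{121}$, and a cube $X\subset\mathbb R^{2r}$ of side $5q+1$.*

(i) *A local scheme with one probe and no further queries returns exactly the C-stationary points.*

(ii) *Consider a local scheme with $N$ probes and a decoder with $N'$ queries. If, for every instance and every equilibrium, $\hat x$ is within distance $1$ of the $x$-part of an M-stationary point, then*

$$
N+N'\ \ge\ \frac{q^r}{25}-4 .
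$$

*Proof* **Step 1: a discrete problem.** Put $\ell=5(q^r-1)$ and

$$
\Delta=\{(i,j)\in\mathbb Z_+^2\mid i+j\le\ell\},\qquad o=(0,0).
$$

A vertex with $i+j<\ell$ has the two *successors* $(i+1,j)$ and $(i,j+1)$. The remaining vertices have none. Two vertices are *adjacent* if one is a successor of the other. The instances are indexed by $\omega\in\{0,1\}^\Delta$ with $\omega_o=0$. Call $v$ a *sink* if $\omega_v=0$ and $\omega_{v'}=1$ for all successors $v'$ of $v$.

Number the vertices by distinct integers $k(v)\ge0$, in order of increasing $i+j$, with $k(o)=0$. For a small $\kappa>0$, define the weights

$$
w_v=\kappa\,21^{(1-2\omega_v)k(v)}.
$$

Their exponents are distinct. A vertex that is not a sink has a heavier adjacent vertex. Indeed, if $\omega_v=1$, any predecessor is heavier. If $\omega_v=0$, any successor with bit zero is heavier.

**Step 2: the instances.** Take a Hamiltonian path in the grid $\{0,5,\dots,5(q-1)\}^r$, and subdivide it into unit steps $p_0,\dots,p_\ell$. If $|i-i'|\ge11$, then $p_i$ and $p_{i'}$ lie on disjoint grid edges, so $\|p_i-p_{i'}\|\ge5$.

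To $v=(i,j)$ assign the point $P_v=(p_i,p_j)$ and the color $(i\bmod11,\ j\bmod11)$. Adjacent vertices give points at distance $1$. Distinct vertices of the same color give points at distance at least $5$. Hence a closed ball of radius $2$ contains at most $121$ points $P_v$. Let $X=[-3,5q-2]^{2r}$.

Choose radii $\varrho_v\in(3/2,7/4)$, independent of $\omega$, such that the spheres $\|x-P_v\|=\varrho_v$ passing through any given point have linearly independent normals there. Almost every choice works, by Sard's theorem. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on the ball of radius $7/4$ and to zero outside the ball of radius $2$. For each color $c$, put

$$
s_c(x)=-\kappa+\sum_{v\text{ of color }c}\chi(x-P_v)\big[\kappa+w_v(\varrho_v^2-\|x-P_v\|^2)\big].
$$

This function is positive inside the spheres of color $c$, zero on them, and negative elsewhere. Define

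$$
f(x,y)=\tfrac12\|y-s(x)\|^2+\tfrac12\|x\|^2,\qquad F(x,y)=\tau\|x-P_o\|^2-\sum_cy_c .
$$

Choose $\kappa$ so small that, for every $\omega$, we have $|s_c|<1$ and $2\sum_c\|\nabla^2s_c\|\le1$ everywhere. Then the Hessian of $f$ is positive semidefinite on $\mathbb R^{2r}\times U$, so the lower level is fully convex. Choose $\tau>0$ such that $\tau\operatorname{diam}X\le w_v/5$ for all $v$ and $\omega$.

The follower's solution is $y_c=\max(s_c(x),0)$, and its upper bounds are inactive. In (A3), the second term of the residual gives $\eta_c=d_c$, and then $d_c=0$ whenever $s_c(x)\ne0$. The remaining components vanish because the spheres have independent normals and lie in the interior of $X$. Thus Assumption A holds.

Claim (i) follows from Theorem 4.1, with constants $\Lambda$ and $C$ that are valid for the whole finite family. The only probe is the pair $(x,y)$ of the second player.

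**Step 3: M-stationary points lie near sinks.** At a C-stationary point, (4) gives $\eta_c=d_c-1$, while $\nu_c=-d_c$. Hence $d_c=1$ if $s_c(x)>0$, and $d_c=0$ if $s_c(x)<0$. If $s_c(x)=0$, then $d_c\in[0,1]$, and M-stationarity forces $d_c\in\{0,1\}$.

At an M-stationary point, the first equation in (4) therefore becomes

$$
0\in\tau(x-P_o)+\sum_{v\in Q}w_v(x-P_v)+N_X(x),
$$

where $Q$ contains every $v$ with $\|x-P_v\|<\varrho_v$, and only vertices with $\|x-P_v\|\le\varrho_v$. So $x$ is the weighted mean of $P_o$ and the points $P_v$, $v\in Q$, as in the mean shift iteration [9].

The set $Q$ is nonempty, since otherwise $x=P_o$ and $o\in Q$. Let $v$ be its heaviest vertex. The other weights in $Q$ add up to at most $w_v/20$, so

$$
\|x-P_v\|\le\frac4{20}+\frac15<\frac12 .
$$

Every vertex adjacent to $v$ now belongs to $Q$. By Step 1, $v$ is a sink. Consequently, under the hypothesis of (ii), each output $\hat x$ is within distance $3/2$ of $P_v$ for some sink $v$.

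**Step 4: a polynomial identity.** The germ of the data at any point depends on at most $121$ bits of $\omega$. Take $u^l$ and $m_l$ from Proposition 4. Partition the instances with $m_l\ne0$ according to the bits seen by the probes of $u^l$, and then according to those seen by the successive queries. Each part is a subcube that fixes at most $121(N+N')$ bits. On it, $m_l$ and $\hat x$ are constant.

Subdivide each part by also fixing the bits of the vertices $v$ with $\|P_v-\hat x\|\le3/2$, and those of their successors. Each resulting subcube fixes at most

$$
b=121(N+N')+363
$$

bits, and by Step 3 these bits certify that some vertex $v$ is a sink.

Write $\omega_A=\prod_{v\in A}\omega_v$. The indicator of such a subcube is a product of factors $\omega_{v'}$ and $1-\omega_{v'}$. These include $1-\omega_v$, and $\omega_{v'}$ for each successor $v'$ of $v$. Expand all factors except $1-\omega_v$. Proposition 4(i) then expresses the constant $1$ as a linear combination of functions

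$$
\omega_A-\omega_{A\cup\{v\}},\qquad v\notin A,\quad A\text{ contains the successors of }v,\quad|A|+1\le b. \tag{9}
$$

Call a set *reachable* if it can be obtained from $\emptyset$ by moves $A\leftrightarrow A\cup\{v\}$ of the kind in (9). We claim that some reachable set contains $o$; this is the argument relating Nullstellensatz degree to reversible pebbling [7]. The functions $\omega_A$ with $o\notin A$ form a basis of the functions on our family, while $\omega_A=0$ if $o\in A$. If no reachable set contained $o$, there would be a linear functional equal to one on $\omega_A$ for reachable $A$, and to zero for all other $A$. It would annihilate every function in (9), but not $1=\omega_\emptyset$. This proves the claim.

**Step 5: counting.** We use Cook's argument [5]. A *full path* follows successors from $o$ to the line $i+j=\ell$. In a sequence of moves from $\emptyset$ to a set containing $o$, consider the first set that meets all full paths. It has the form $A\cup\{v\}$, and some full path through $v$ avoids $A$. Since $A$ contains the successors of $v$, the vertex $v$ is the last one on this path.

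At each of the other $\ell$ vertices of the path, take the successor that the path does not use, and continue straight in that direction to the line $i+j=\ell$. The vertical rays lie above the path in distinct columns. The horizontal rays lie to its right in distinct rows. These $\ell$ rays are disjoint from each other and from the path. Each completes an initial part of the path to a full path, so each meets $A$.

Therefore $b\ge\ell+1=5q^r-4$, which gives

$$
N+N'\ge\frac{5q^r-367}{121}\ge\frac{q^r}{25}-4. \qquad\square
$$

With $q=2$, the bound is exponential in $n_0$ for a fixed cube side and a fixed accuracy. With $r=1$, it shows that no bounded number of probes suffices even for two leader variables. The same bounds apply to local and global solutions, since these are M-stationary.

## 6 Conclusions

For continuous convex game reformulations, we have identified two solution concepts that can be attained but not refined. One is stationarity for the relaxation of a fully convex problem. The other is C-stationarity for the original problem under Assumption A. Discontinuous decoding can escape this obstruction, but then, in the worst case, a scheme that aims at M-stationarity must read the data at exponentially many points.

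The results on the original problem depend on constraint qualifications. Without them, the set of C-stationary pairs need not be a manifold, and we leave open the description of its minimal attainable subsets.

## Appendix A: The limit of the relaxed games

**Theorem A.1** *Let the lower level be fully convex, let Assumption A hold, and let $\varepsilon_k\downarrow0$. Then $S$ is single-valued on $X$, and the cluster points of sequences $(z^k,a^k)\in\Sigma_{\varepsilon_k}$ form exactly the set $\Sigma^C$.*

*Proof* Let $y,y'\in S(x)$, let $d=y'-y$, and let $\lambda$ be the multiplier at $y$. The point $y$ minimizes $f(x,\bullet)+\lambda^Tg$ on $U$. Hence this function is constant on the segment $[y,y']$, and $g_i$ vanishes there for $i\in I_+$. So $\nu_{I_+}=0$ and $d^THd=0$, which gives $Hd=0$. By (1), $Bd=0$. Condition (A3) now gives $d=0$.

The set of cluster points in the statement is attainable. By Theorem 4.2, it suffices to show that it is contained in $\Sigma^C$.

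Suppose that $(z^k,a^k)\to(z,a)$ along a subsequence. Then $z\in W$. Let $w^k\in S(x^k)$ have multiplier $\lambda^k$. By uniqueness and compactness, $w^k\to y$ and $\lambda^k\to\lambda$. In the stationarity conditions at $z^k$, let $\rho_k$, $\mu^k$ and $\xi^k$ be the multipliers of $e\le\varepsilon_k$, $g\le0$ and $G\le0$. Set

$$
d^k=\rho_k(y^k-w^k),\qquad\eta^k=\mu^k-\rho_k\lambda^k,\qquad\hat\nu^k=\rho_k\big(g(y^k)-g(w^k)\big).
$$

Use (1), the equation $L(x^k,w^k,\lambda^k)=0$, and the mean value formula on $[w^k,y^k]$. With $B$ and $H$ evaluated at the limit, we obtain

$$
\begin{aligned}
\nabla_1F_{a^k}(z^k)+Bd^k+\nabla G(x^k)\xi^k&=o(\|d^k\|),\\
\nabla_2F_{a^k}(z^k)+Hd^k+\nabla g(y^k)\eta^k&=o(\|d^k\|),\\
\hat\nu^k-\nabla g(y)^Td^k&=o(\|d^k\|).
\end{aligned}
$$

For large $k$, the triple $(d^k,\eta^k,\xi^k)$ is admissible at the limit point. Complementarity gives

$$
\eta_i^k\hat\nu_i^k=-\rho_k\big(\mu_i^kg_i(w^k)+\rho_k\lambda_i^kg_i(y^k)\big)\ge0 .
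$$

Let $i\in I_+$, so that eventually $g_i(w^k)=0$. If $g_i(y^k)=0$, then $\hat\nu_i^k=0$. Otherwise $\mu_i^k=0$ and $|\hat\nu_i^k|=|\eta_i^k|\,|g_i(y^k)|/\lambda_i^k$. In both cases, $\hat\nu_i^k=o(\|\eta^k\|)$.

Consequently, at the limit point,

$$
r(d^k,\eta^k,\xi^k)=O(1)+o(\|(d^k,\eta^k,\xi^k)\|).
$$

By (6) the triples are bounded. Any cluster point of them is admissible, has $\xi\ge0$, and satisfies (4) and (5). □
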